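# Non-cyclic Train Timetabling and Pairs of Staircases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongest single-track constraints proposed by Cacchiani, Caprara and Toth for non-cyclic train timetabling are separated by finding a maximum-weight stable set in the edge intersection of a complete multipartite graph and a comparability graph. Their exact algorithm requires fixed travel times and is exponential in the difference between the departure and arrival headways. We remove both restrictions. For a one-way track with positive headways common to all trains, we solve the problem in $O(n^2\log^5 n)$ time, where $n$ is the number of distinct (train, departure, arrival) triples, and in $O(n^2)$ time if travel times are fixed. Under the Strong Exponential Time Hypothesis, the exponent 2 is optimal in both cases. We also express the constraints by an extended formulation of polynomial size. For general comparability graphs we show that the problem is strongly NP-hard already with three parts, which answers a question of the same authors.

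## 1 Introduction

Integer programming models for non-cyclic train timetabling select one path per train in a time-expanded graph, and their quality depends on how they exclude conflicting paths. Cacchiani, Caprara and Toth [2] describe several such models in terms of stable sets of a compatibility graph. Their strongest single-track model combines the conflicts due to track capacity with those between alternative paths of one train. It gives markedly better bounds on congested instances, but they can separate its constraints in polynomial time only in a special case. This paper determines the complexity of that separation problem.

### 1.1 The problem considered

We are given a set $T$ of trains, a horizon $H=\{1,\dots,|H|\}$, and a network of one-way tracks. Each train $t$ has a collection $\mathcal P^t$ of paths in the time-expanded graph, and each path uses a given track at most once. Fix a track $\ell$, and let $T_\ell$ be the set of trains that may use it. A train with departure and arrival times $d_2,r_2$ on $\ell$ may follow one with times $d_1,r_1$ if

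$$d_2\ge d_1+\alpha\quad\text{and}\quad r_2\ge r_1+\beta. \tag{1}$$

The *headways* $\alpha,\beta$ are positive integers that depend only on the track, except in Section 3.2. Travel times are *fixed* if $r-d$ is determined by the train. Let $\rho$ be the difference between the largest and the smallest travel time on $\ell$, and let $\kappa:=\rho+\alpha+\beta$.

### 1.2 Graph representation

Two graphs are defined in [2] on the set of all paths. The complete multipartite graph $F_T$ joins paths of distinct trains. The comparability graph $F_\ell$ joins two paths unless both use $\ell$ and violate (1) in both orders. With a variable $x_P$ for each path, the constraints of interest are

$$\sum_{P\in S}x_P\le 1,\qquad S\text{ a maximal stable set of }F_T\cap F_\ell. \tag{2}$$

To separate them is to find a maximum-weight stable set in the edge intersection $F_T\cap F_\ell$, for nonnegative weights.

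A path that avoids $\ell$ is adjacent to all paths of other trains, so a stable set containing it lies within one $\mathcal P^t$. These sets are checked directly. Any other path determines a *run* $p=(t_p,d_p,r_p)$, consisting of its train and its two times on $\ell$. Paths with the same run are nonadjacent and have the same neighbors. We merge them by radix sort into one node, whose weight $w_p$ is the sum of their weights. Let $n$ be the number of runs, $n_t$ of which belong to train $t$. Put

$$p^-:=(d_p,r_p),\qquad p^+:=(d_p+\alpha,\,r_p+\beta),$$

and write $p\prec q$ if $p^+\le q^-$ componentwise. A set $S$ of runs is then *stable* exactly when $p\prec q$ implies $t_p=t_q$ for all $p,q\in S$.

### 1.3 Contents and notation

To our knowledge, the best exact algorithm so far is that of Proposition 4 in [2]. The table compares it with our main result, Proposition 3. It omits the time to read and merge the paths, and uses

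$$m:=\min\{n^2,\ |T_\ell|\,|H|\,\kappa\}.$$

| Travel times | Algorithm of [2] | This paper |
|---|---|---|
| fixed | $O(\lvert T_\ell\rvert\,\lvert H\rvert\,\kappa^3(\rho+1)^{3\lvert\beta-\alpha\rvert})$ | $O(m)$ |
| arbitrary | not covered | $O(m\log^5 m)$ |

Our algorithms are strongly polynomial. For fixed travel times they gain a factor $\kappa^2$ even when $\alpha=\beta$. Section 2 derives them, along with a compact formulation of (2). Section 3 proves a conditional lower bound that matches them up to subpolynomial factors. It also answers Question 1 of [2], which asks for the complexity of the problem when $F_\ell$ is an arbitrary comparability graph. The results are theoretical, and we report no experiments.

Several ingredients come from earlier work. Representing an order by boxes $[p^-,p^+]$ is due to Felsner, Müller and Wernisch [4], whose clique algorithm for trapezoid graphs solves the problem for $F_\ell$ alone. In that setting a solution corresponds to one staircase. Moschetti, Polak and Schmidt [9] and Koo and Moschetti [7] optimize such a staircase by scoring the points on its two sides. Our new element is a *pair* of staircases, with the regions between them assigned to trains. For fixed travel times we use, as [2] does, that each train contributes an interval of departures and that only nearby departures interact. The Appendix uses Monge matrices in the manner of Fakcharoenphol and Rao [3], and a data structure of Klein [6]. A path network per track also replaces conflict constraints in the configuration model of Borndörfer and Schlechte [1].

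Running times count arithmetic operations and comparisons. The *cell* $(x,y)$ is the unit square with lower left corner $(x,y)\in\mathbb Z^2$, and it lies in *row* $y$. Cells are ordered componentwise, and we regard $p^-$ and $p^+$ as cells.

## 2 Stable Sets, Staircases, and Separation

For each train $t$, taking unions over its runs $p$, define

$$X_t:=\bigcup_p\{d_p,\ d_p+1,\ d_p+\alpha,\ d_p+\alpha+1\},\qquad Y_t:=\bigcup_p\{r_p+1-\beta,\ r_p,\ r_p+1,\ r_p+\beta\},$$

and $Y_t':=Y_t+\beta$. Let $X:=\bigcup_tX_t$ and $Y:=\bigcup_t(Y_t\cup Y'_t)$. The smallest rectangle $Q$ containing $X\times Y$ contains all cells $p^-$ and $p^+$. We set

$$k:=|X|+|Y|,\qquad k_t:=|X_t|+|Y_t|,\qquad \sigma:=k^2+\sum_t k_t^2 .$$

Since $k=O(n)$ and $k_t=O(n_t)$, we have $\sigma=O(n^2)$.

### 2.1 The structure of the stable sets

A *staircase* $f$ is a lattice path from the top left to the bottom right corner of $Q$, with steps to the right and down. Let $f(y)$ be the abscissa at which it crosses row $y$. A cell $(x,y)$ of $Q$ is *left* of $f$ if $x<f(y)$, and *right* of $f$ otherwise. The sets of cells left of a staircase are exactly the down-sets of cells of $Q$.

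Suppose that $f(y)\le g(y)$ in every row. The common points of the two staircases split the cells between them into *bubbles*. Each bubble is connected through shared sides of cells. Cells of different bubbles are incomparable, since one lies above and to the left of a common point and the other below and to the right of it.

**Definition 1** A *band* is a pair of staircases $f\le g$ together with a train, the *owner*, for each bubble. The band *accepts* a run $p$ if

(a) $p^-$ is left of $f$ or lies in a bubble owned by $t_p$, and

(b) $p^+$ is right of $g$ or lies in a bubble owned by $t_p$.

A band is *reduced* if $g$ runs along lines $x\in X$ and $y\in Y$, and the boundary of each bubble with owner $t$ runs along lines $x\in X_t$ and $y\in Y_t\cap Y'_t$.

**Proposition 1** *The runs accepted by a band form a stable set. Conversely, all runs of any stable set are accepted by some reduced band. If travel times are fixed, this band can be chosen so that each bubble is a rectangle $\{c:p^+\le c\le q^-\}$, where $p\prec q$ are runs of its owner.*

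**Proof** Let $p\prec q$ be accepted. By (b), $p^+$ is right of $f$, and hence so is $q^-$. By (a), $q^-$ is left of $g$, and hence so is $p^+$. Both cells therefore lie in bubbles, owned by $t_p$ and $t_q$ respectively. The cells are comparable, so the bubbles coincide and $t_p=t_q$.

Now let $S$ be stable. A run $p\in S$ is a *lower witness* of a cell $c$ if $p^+\le c$, and an *upper witness* if $c\le p^-$. Let $U$ be the set of cells with a lower witness, and $D$ the set of cells with an upper witness. Let $g$ bound the down-set $D$, and let $f$ bound the down-set $D\setminus U$. The cells between $f$ and $g$ are those of $D\cap U$.

For such a cell, every lower witness precedes every upper witness, so all its witnesses belong to one train. Two comparable cells of $D\cap U$ share a witness. Thus the train is constant on each bubble, and we make it the owner. If $p\in S$, then $p^-\in D$ has the upper witness $p$, and $p^+\in U$ has the lower witness $p$. This gives (a) and (b).

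Inside $Q$, the staircase $g$ runs along lines $x=d_q+1$ and $y=r_q+1$ with $q\in S$. Next consider a side of a cell $c$ that lies on the boundary of its bubble.

- If it is the right or top side, the neighboring cell is not in $D$. The side then lies on $x=d_q+1$ or $y=r_q+1$, for an upper witness $q$ of $c$.
- If it is the left or bottom side, the neighboring cell is not in $U$. The side then lies on $x=d_p+\alpha$ or $y=r_p+\beta$, for a lower witness $p$ of $c$.

The witnesses belong to the owner, so the band is reduced.

Finally, suppose that travel times are fixed. The cells $p^-$ of one train then form a chain. If $p$ and $q$ are the first and last runs of $t$ in $S$, the cells owned by $t$ are exactly those with $p^+\le c\le q^-$. $\square$

### 2.2 The weight of a band

Let $a_t(x,y)$ be the total weight of the runs $p$ of train $t$ with $d_p<x$ and $r_p=y$. Let $b_t(x,y)$ be the same sum over the runs of all other trains. Define

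$$\begin{aligned}
\lambda_t(x,y)&:=b_t(x,y)-a_t(x-\alpha,y-\beta),\\
\mu_t(x,y)&:=a_t(x,y)-b_t(x-\alpha,y-\beta),\\
\nu_t(x,x',y)&:=\begin{cases}b_t(x'-\alpha,y)-b_t(x,y)&\text{if }x'-x>\alpha,\\0&\text{otherwise.}\end{cases}
\end{aligned}$$

The sum $\lambda_t(x,y)+\mu_t(x,y)$ does not depend on $t$.

**Observation 1** *Given a band, let $t(y)$ be the owner of the bubble meeting row $y$, or any train if there is none. The accepted runs have total weight*

$$\sum_y\Big(\lambda_{t(y)}(f(y),y)+\mu_{t(y)}(g(y),y)+\nu_{t(y)}(f(y),g(y+\beta),y)\Big), \tag{3}$$

*where the last term is omitted if row $y+\beta$ is outside $Q$.*

**Proof** The indicator that $p$ is accepted equals

$$[\text{(a) holds}]-[\text{(b) fails}]+[\text{(a) and (b) fail}].$$

Let $t=t(y)$. The runs with $p^-$ in row $y$ for which (a) holds have weight $a_t(g(y),y)+b_t(f(y),y)$. The runs with $p^+$ in row $y$ for which (b) fails have weight $a_t(f(y)-\alpha,y-\beta)+b_t(g(y)-\alpha,y-\beta)$. The difference gives the first two terms of (3).

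If both conditions fail, $p^-$ is right of $f$ and $p^+$ is left of $g$. Since $p^-\le p^+$, the two cells lie in the same bubble, and its owner is not $t_p$. For $r_p=y$, both conditions therefore fail exactly when $t_p\ne t$ and $f(y)\le d_p<g(y+\beta)-\alpha$. This gives the third term. $\square$

### 2.3 A longest-path formulation

We trace $f$ with a *lower token* at $(x,y)$ and $g$ with an *upper token* at $(x',y')$. The last term of (3) couples rows at distance $\beta$, so the lower token must be allowed to run $\beta$ rows ahead. The resulting network $\mathcal N$ has the following nodes and arcs.

A *common node* has both tokens at the same point of $X\times Y$. A *common arc* moves them together, right to the next value of $X$ or down to the next value of $Y$. The source and the sink are the top left and bottom right common nodes.

For each train $t$, a *$t$-node* has $x,x'\in X_t$, $y\in Y_t$ and $y'\in Y'_t$, and is of at least one of two types:

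$$\textit{vertical: } x=x',\ \ 0\le y'-y\le\beta;\qquad\qquad \textit{horizontal: } x\le x',\ \ y'-y=\beta .$$

A $t$-node whose tokens coincide is identified with the corresponding common node. A *step* moves a token right or down to the next value of its coordinate set. The *$t$-arcs* are these:

- between two vertical nodes, one token steps down or both step right;
- between two horizontal nodes, one token steps right or both step down.

A $t$-arc gains $\lambda_t(x,z)$ for each row $z$ crossed by the lower token, and $\mu_t(x',z)$ for each row $z$ crossed by the upper token. When both tokens step down between horizontal nodes, it also gains $\nu_t(x,x',z)$ for each row $z$ crossed by the lower token. A common arc gains $\lambda_t(x,z)+\mu_t(x,z)$ for each row $z$ that it crosses.

The network is acyclic and has $O(k^2+\sum_tk_t^3)$ nodes and arcs. Every gain is a linear function of $w$.

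**Proposition 2** *The maximum gain of a source-sink path in $\mathcal N$ equals the maximum weight of a stable set. Each such path traces a band that accepts runs of total weight equal to its gain.*

**Proof** Take a source-sink path, and let $f,g$ be the staircases traced by the tokens. At every node $(x,y)\le(x',y')$. So when the upper token has crossed a row, the lower token has crossed it too, at an abscissa that is no larger. Hence $f\le g$.

Split the path at its common nodes. Each piece is a common arc or consists of $t$-arcs for a single $t$, and both tokens cross the same rows in it. Each bubble lies within a piece of the second kind, whose train we make its owner. The path then collects the first two terms of (3) in every row.

If the lower token crosses row $z$ in a joint step between horizontal nodes, the upper token crosses row $z+\beta$ in the same step, and the third term is collected. Otherwise, after the crossing we have $x'=x=f(z)$ and $y'\le z+\beta$. Then $g(z+\beta)\le f(z)$, and the third term is zero. The gain therefore equals (3).

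By Proposition 1 and $w\ge0$, it remains to trace each reduced band with its owners. Outside the bubbles we use common arcs. In a bubble owned by $t$, the tokens start together at its first point and follow $f$ and $g$ to its last point. As the band is reduced, each token has a well-defined next step until it finishes. We show that some $t$-arc is always available.

We use the following consequence of $f\le g$:

$(*)$ If $x=x'$ and the lower token's next step is not down, a downward step of the upper token ends at height at least $y$.

Suppose that $y'-y<\beta$, so that the node is vertical. If the lower token's next step is down, we take it. It ends at height at least $y'-\beta$, because $y'-\beta\in Y_t$. Otherwise, if the upper token's next step is down, we take it, using $(*)$. Otherwise both tokens have finished or both step right.

Suppose that $y'-y=\beta$, so that the upper token has not finished. If its next step is right, we take it. If both next steps are down, we take them together. In the remaining case only the upper token's next step is down. If $x<x'$, the lower token steps right. If $x=x'$, the upper token steps down, using $(*)$. $\square$

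### 2.4 Exact separation

Each gain is a signed sum of a constant number of rectangle weights, taken over all runs or over the runs of one train. The rectangles have coordinates in $X,Y$ or in $X_t,Y_t$, possibly shifted by a headway. Tables of two-dimensional prefix sums, built in $O(\sigma)$ time from the sorted coordinates, thus give each gain in constant time.

An ordinary longest-path computation in $\mathcal N$ then solves the problem in $O(n^2+\sum_tn_t^3)$ time. This version is simple, and it is already quadratic when each train has few runs of positive weight. The cubic term can be avoided, as the Appendix shows.

**Lemma 1** *A longest source-sink path in $\mathcal N$, and the runs accepted by its band, can be found in $O(\sigma\log^5\sigma)$ time.*

**Proposition 3** *Let $\alpha,\beta$ be any positive headways common to all trains, and let $m=\min\{n^2,|T_\ell|\,|H|\,\kappa\}$. Given the runs, a maximum-weight stable set can be found in $O(m\log^5m)$ time, and in $O(m)$ time if travel times are fixed.*

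**Proof** Suppose first that travel times are fixed. Keep only the common nodes and arcs. For each pair $p\prec q$ of runs of a train $t$, add one arc from the top left to the bottom right corner of the rectangle $\{c:p^+\le c\le q^-\}$. This arc represents the rectangle as a bubble owned by $t$, and its gain is the sum of the terms of (3) over the rows of the rectangle.

The $\nu$-terms add up to the weight of the runs $u$ of other trains with both $u^-$ and $u^+$ in the rectangle. So this gain is again a signed sum of a constant number of rectangle weights. By Proposition 1 and Observation 1, a longest path yields an optimal stable set. Since $n_t\le k_t$, this takes $O(\sigma)$ time.

For arbitrary travel times we use Proposition 2 and Lemma 1. As $\sigma=O(n^2)$, both claims follow when $m=n^2$.

For the other value of $m$, note that $d_q-d_p\ge\kappa$ implies $p\prec q$. In a stable set that involves at least two trains, the departures of runs of distinct trains thus differ by less than $\kappa$. Any two departures then differ by less than $2\kappa$. Hence all departures lie in one of the $O(1+|H|/\kappa)$ windows $[2\kappa i,2\kappa i+4\kappa)$.

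We distribute the runs to the windows by bucket sort and solve each window separately. We then compare the results with the sets formed by all runs of one train. A window has $O(\min\{\kappa,|H|\})$ distinct departure and arrival times, so its value of $\sigma$ is $O(|T_\ell|\min\{\kappa,|H|\}^2)$. These values sum to $O(|T_\ell|\,|H|\,\kappa)$, which also bounds $n$. $\square$

In [2], a family of constraints is called *practical* if (i) it yields a valid ILP formulation, (ii) it can be separated in time polynomial in the size of the time-expanded graph and of the support of the LP solution, and (iii) column generation remains an optimal-path computation for each train. Proposition 5 of [2] proves this for (2) when travel times are fixed and $|\beta-\alpha|$ is bounded. Neither hypothesis is needed.

**Proposition 4** *Constraints (2), taken over all tracks, are practical for arbitrary travel times and arbitrary positive headways common to all trains. On each track they can be replaced by the $|T|$ inequalities $\sum_{P\in\mathcal P^t}x_P\le1$ and a system with $O(n^2+\sum_tn_t^3)$ additional variables and inequalities, where $n$ and $n_t$ count all possible runs.*

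**Proof** The proofs of (i) and (iii) in [2] use neither hypothesis. Requirement (ii) follows from Proposition 3, applied to the runs of positive weight. A violated stable set is then extended greedily to a maximal one.

For the second claim we dualize the longest-path problem, as in Martin [8]. Let $w_p$ be the sum of the variables $x_P\ge0$ of the paths with run $p$. By Proposition 2, all stable sets of runs have weight at most 1 if and only if there are node potentials $\pi$ with

$$\pi_{\rm sink}-\pi_{\rm source}\le1,\qquad \pi_v-\pi_u\ge\operatorname{gain}(u,v)\quad\text{for each arc }(u,v)\text{ of }\mathcal N .$$

These inequalities are linear in $\pi$ and the variables $x_P$. $\square$

## 3 Hardness Results

### 3.1 A quadratic lower bound

In the Orthogonal Vectors problem we are given $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^\Delta$, and we ask whether $u_i\cdot v_j=0$ for some $i,j$. Williams [10] showed that, under the Strong Exponential Time Hypothesis (SETH), it has no $O(N^{2-\varepsilon}\operatorname{poly}(\Delta))$ algorithm for any $\varepsilon>0$.

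**Proposition 5** *Assume SETH and let $\varepsilon>0$. A maximum-weight stable set cannot be found in $O(n^{2-\varepsilon})$ time, nor in $O(n+(|T_\ell|\,|H|\,\kappa)^{1-\varepsilon})$ time. This holds even if travel times are fixed, $\alpha=\beta=1$, and the weights are polynomially bounded integers.*

**Proof** Let $h:=N+1$. We use *levels* $s=0,\dots,2\Delta$, with one train on each even level and two on each odd level. A train on level $s$ has one run for each integer *center* $z\in[-N,N]$. The run departs at $z-(s+1)h$ and arrives at $z+(s+1)h$, up to a common translation into the horizon.

Two runs of distinct trains can belong to the same stable set exactly when $|z-z'|\le|s-s'|h$. This always holds for $|s-s'|\ge2$, and for $s=s'$ it means $z=z'$.

Let a stable set have $N_s$ runs on level $s$. If it uses both trains of that level, then $N_s=2$, so $N_s\le2N+1$ in all cases. We claim that

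$$N_s+N_{s+1}\le2N+4. \tag{4}$$

The inequality is strict if one of the two levels is empty or uses two trains. Otherwise let their centers span the intervals $[a,b]$ and $[a',b']$. Then $b'-a\le h$ and $b-a'\le h$, which gives (4). Equality holds exactly when the centers fill the intervals $[-i,j]$ and $[j-h,h-i]$, for some $1\le i,j\le N$.

The map between these two intervals is an involution. So the stable sets that are tight in all inequalities (4) are obtained as follows. Choose $i,j$ and one train per level. Take the centers $[-i,j]$ on every odd level and $[j-h,h-i]$ on every even level.

Let $K:=n+1$. Runs on levels $0$ and $2\Delta$ get weight $K$, and all others get weight $2K$. We perturb the weights on level $2c-1$, for $c=1,\dots,\Delta$, taking $u_0$ and $v_0$ to be all-ones vectors:

- the run of the first train with center $-i<0$ gets the extra weight $u_{i-1}[c]-u_i[c]$;
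- the run of the second train with center $j>0$ gets the extra weight $v_{j-1}[c]-v_j[c]$.

A stable set has weight $K\sum_{s<2\Delta}(N_s+N_{s+1})$, plus a perturbation of at most $n$. If it is not tight, its weight is below $B:=2\Delta(2N+4)K$. If it is tight, level $2c-1$ contributes the perturbation $1-u_i[c]$ or $1-v_j[c]$, according to the train chosen. Hence weight $B+\Delta$ is attainable if and only if $u_i\cdot v_j=0$ for some $i,j$.

Since $n$, $|H|$ and $\kappa$ are $O(N\Delta)$ and $|T_\ell|=O(\Delta)$, either running time would contradict SETH. $\square$

### 3.2 General comparability graphs

We now let the headways depend on the leading train, so that $p^+:=p^-+(\alpha_{t_p},\beta_{t_p})$ with positive $\alpha_t,\beta_t$. The relation $\prec$, defined as before, is still a partial order.

**Proposition 6** *Finding a maximum-weight stable set in the edge intersection of a complete multipartite graph and a comparability graph is strongly NP-hard, even with three parts. It is also strongly NP-hard for the runs on a single track, if headways may depend on the leading train and travel times are not fixed.*

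With two parts the intersection is bipartite and the problem is polynomial, so three is the smallest hard case.

**Proof** We reduce from unweighted Max Cut, which is NP-hard [5]. Let the graph have vertices $1,\dots,N$ and edges $e_1,\dots,e_M$.

*The runs.* Write $\langle a,z\rangle:=(z+a,z-a)$. Then $\langle a,z\rangle\le\langle a',z'\rangle$ if and only if $|a-a'|\le z'-z$. For *stages* $s=0,\dots,2M$ and vertices $j$, let

$$l_{s,j}:=\langle5Ns+j,-3N\rangle,\qquad u_{s,j}:=\langle5Ns+j,3N\rangle,\qquad c_s:=\langle5Ns,0\rangle .$$

There are three kinds of runs.

- One train, with headways $(1,1)$, has a *lower slot* with $p^+=l_{s,j}$ and an *upper slot* with $p^-=u_{s,j}$, for all $s,j$.
- A *link* has $p^-=l_{s,j}$ and $p^+=u_{s',j}$. There is one for each $j$ whenever $|s-s'|=1$, or $s=s'$ is even.
- Each odd stage $s$ has two *switches*. The first has $p^-=\langle5Ns,-3N-1\rangle$ and $p^+=c_s$. The second has $p^-=c_s$ and $p^+=\langle5Ns,3N+1\rangle$.

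Each link and each switch is the only run of its own train. All headways are positive, and a common translation makes all times and travel times positive.

Each of the relations $l_{s,j}\le c_{s'}$ and $c_{s'}\le u_{s,j}$ holds exactly when $s=s'$. Comparing the $z$-values shows that the edges of the intersection graph are the following:

- each link is joined to the two slots at its ends;
- the two switches of a stage are joined;
- the first switch is joined to all upper slots of its stage, and the second to all lower slots of its stage.

The same graph arises from three parts: the slots, the links together with the first switches, and the second switches. Indeed, neither of the last two parts contains two comparable runs. So it suffices to treat this graph.

*The weights.* Each switch gets a weight $\Omega$ larger than the total weight of all slots and links. An optimal set then contains one switch per odd stage. Let $\xi_s,\eta_s\in\{0,1\}^N$ indicate its lower and upper slots in stage $s$. The switches impose exactly that $\xi_s=0$ or $\eta_s=0$ for each odd $s$. Define

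$$\Pi:=\sum_j\sum_{s\text{ even}}\Big[3(\xi_{s,j}-\eta_{s,j})^2+\sum_{s'=s\pm1}\big(\xi_{s',j}+\eta_{s',j}+\xi_{s,j}-2\xi_{s',j}\eta_{s,j}-2\eta_{s',j}\xi_{s,j}\big)\Big],$$

where $s'$ ranges over existing stages.

If $\xi_{s,j}=\eta_{s,j}$, each term of the inner sum equals $(\xi_{s',j}+\eta_{s',j}-\xi_{s,j})^2$. Otherwise each such term is at least $-1$, and the bracket is at least 1. So $\Pi$ is a nonnegative integer. It vanishes exactly when, for some $\zeta\in\{0,1\}^N$, we have $\xi_s=\eta_s=\zeta$ for all even $s$ and $\{\xi_s,\eta_s\}=\{\zeta,0\}$ for all odd $s$.

Writing $\chi_a$ for the indicator of slot $a$, we can expand

$$\Pi=\sum_a\gamma_a\chi_a-\sum_{\text{links }ab}\omega_{ab}\chi_a\chi_b ,$$

where $\omega_{ab}$ is 6 for a link within a stage and 2 for the other links. Each slot satisfies $\sum_b\omega_{ab}-\gamma_a\ge2$. We also define $\epsilon_a\in\{-1,0,1\}$ by

$$E:=\sum_a\epsilon_a\chi_a=\sum_{e_i=jj'}\big(\xi_{2i-1,j}-\xi_{2i-1,j'}-\eta_{2i-1,j}+\eta_{2i-1,j'}\big).$$

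The switch condition gives $|E|\le M$. With $K:=M+1$, link $ab$ gets weight $K\omega_{ab}$, and slot $a$ gets weight $K(\sum_b\omega_{ab}-\gamma_a)+\epsilon_a>0$.

*The optimum.* An optimal set contains link $ab$ exactly when $\chi_a=\chi_b=0$. Its weight is therefore

$$M\Omega+K\sum_{ab}\omega_{ab}-K\Pi+E .$$

The choice $\chi=0$ gives $\Pi=E=0$, so $\Pi=0$ at an optimum. For a given $\zeta$, the term of $E$ for the edge $jj'$ is $\pm(\zeta_j-\zeta_{j'})$, and its switch selects the sign freely. The largest value of $E$ is thus the size of a maximum cut. All numbers are polynomially bounded. $\square$

## References

[1] R. Borndörfer, T. Schlechte, Models for railway track allocation, ZIB-Report 07-02, 2007.

[2] V. Cacchiani, A. Caprara, P. Toth, Non-cyclic train timetabling and comparability graphs, *Operations Research Letters* 38 (2010) 179–184. Statement numbers refer to the preprint version, in which our constraints (2) are numbered (11).

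[3] J. Fakcharoenphol, S. Rao, Planar graphs, negative weight edges, shortest paths, and near linear time, *Journal of Computer and System Sciences* 72 (2006) 868–889.

[4] S. Felsner, R. Müller, L. Wernisch, Trapezoid graphs and generalizations, geometry and algorithms, *Discrete Applied Mathematics* 74 (1997) 13–32.

[5] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, *Theoretical Computer Science* 1 (1976) 237–267.

[6] P.N. Klein, Multiple-source shortest paths in planar graphs, *Proceedings of SODA 2005*, 146–155.

[7] J. Koo, D. Moschetti, Near-linear time maximum weight clique for objects inscribed in a circle, arXiv:2611.37563, 2026.

[8] R.K. Martin, Using separation algorithms to generate mixed integer model reformulations, *Operations Research Letters* 10 (1991) 119–128.

[9] D. Moschetti, A. Polak, J. Schmidt, Near-linear time maximum clique in circular arc graphs, arXiv:2610.24339, 2026.

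[10] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoretical Computer Science* 348 (2005) 357–365.

## Appendix: Separation when Travel Times are Arbitrary

We use the following result of Klein [6]. A plane digraph with $N$ nodes and nonnegative arc lengths can be preprocessed in $O(N\log N)$ time, so that the distance between any node and a node of the outer face is returned in $O(\log N)$ time. Reversing the arcs gives the opposite direction.

We apply it to grids whose arcs increase one of the two coordinates by one. All paths between two given nodes then have the same number of arcs. Lengths of the form $C-\text{gain}$, with $C$ large, therefore turn longest paths into shortest ones. We query only pairs joined by a path, so reverse arcs of very large length may be added to make the grid strongly connected.

**Proof of Lemma 1** We partition the $t$-nodes into blocks within which the two tokens move independently. We then replace each block by a smaller network whose arcs can be handled implicitly.

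*Blocks.* Fix $t$, and rank coordinate values in the order in which the tokens meet them. Index a vertical $t$-node by the ranks $(\tau,i,j)$ of $x,y,y'$, and a horizontal one by the ranks $(\tau,i,j)$ of $y,x,x'$. Each $t$-arc increases exactly one index by one.

For the vertical type, the signs of $y'-y$ and $y'-y-\beta$ determine whether a triple is a node. For the horizontal type, the signs of $x'-x$ and $x'-x-\alpha$ determine whether it is a node and which formula for $\nu_t$ applies. Each of these differences is strictly increasing in one of $i,j$ and strictly decreasing in the other.

For each type, enclose the range of $(i,j)$ in a square whose side is a power of two and is less than $2k_t$. Split it recursively into quarters, until each square is outside the range, or inside it with both signs (in $\{-,0,+\}$) constant. By monotonicity, each antidiagonal of squares of a given size contains at most one square within the range on which a given sign varies. Also, only $O(k_t/b)$ squares of side $b$ straddle the border of the range. Hence there are $O(k_t/b)$ final squares of side $b$.

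For each final square of side $b$ that corresponds to nodes, cut the range of $\tau$ into $O(k_t/b)$ intervals of at most $b$ values. The product of such an interval and the square is a *block*. There are $O(k_t^2/b^2)$ blocks of side $b$.

A difference can vanish only on a square of side 1. So the nodes that are common, or of both types, form single-node blocks. We leave all single-node blocks unchanged.

Consider any other block. The gain of an arc that increases $i$ depends only on $(\tau,i)$, and that of an arc that increases $j$ only on $(\tau,j)$. The gain of an arc that increases $\tau$ is the sum of a function of $(\tau,i)$ and a function of $(\tau,j)$. This defines two weighted grids, $\Gamma_1$ on the pairs $(\tau,i)$ and $\Gamma_2$ on the pairs $(\tau,j)$. We call $\tau$ the *layer* and the other index the *column*.

A node of the block is a pair $(a_1,a_2)$ of grid nodes in the same layer. Any two grid paths with the same first and last layers can be interleaved into a path of the block. So the largest gain from $(a_1,a_2)$ to $(b_1,b_2)$ is

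$$\delta_1(a_1,b_1)+\delta_2(a_2,b_2), \tag{5}$$

where $\delta_1,\delta_2$ are the longest-path values in the two grids.

For a grid $\Gamma$, let $\partial^-\Gamma$ be the union of its first layer and first column, and $\partial^+\Gamma$ the union of its last layer and last column. Arcs enter the block only at *entry nodes*, which have $a_1\in\partial^-\Gamma_1$ or $a_2\in\partial^-\Gamma_2$. They leave it only at *exit nodes*, which have $b_1\in\partial^+\Gamma_1$ or $b_2\in\partial^+\Gamma_2$. There are $O(b^2)$ nodes of each kind.

*Replacing a block.* We keep separate copies of the entry and exit nodes and connect them through new nodes. These are pairs of grid nodes, not necessarily in the same layer. Each new arc moves one token to a node reachable from it in its grid, and its gain is the corresponding value of $\delta_1$ or $\delta_2$. We use the following two constructions, and their images under exchange of $\Gamma_1$ and $\Gamma_2$.

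(A) For $a_1\in\partial^-\Gamma_1$ and $b_2\in\partial^+\Gamma_2$, create a node $(a_1,b_2)$ and all arcs

$$(a_1,a_2)\to(a_1,b_2)\to(b_1,b_2).$$

(B) Divide the interval of layers recursively, by removing its middle layer and continuing on both sides. Each layer lies in $O(\log b)$ of the resulting intervals. For any $\tau\le\tau'$, the smallest interval containing both has its middle layer $h$ in $[\tau,\tau']$. For each interval, take all $a_1\in\partial^-\Gamma_1$ in its layers up to $h$, all $b_1\in\partial^+\Gamma_1$ in its layers from $h$ on, and all $c$ in layer $h$ of $\Gamma_2$. Create separate nodes $(a_1,c)$ and $(b_1,c)$, and all arcs

$$(a_1,a_2)\to(a_1,c)\to(b_1,c)\to(b_1,b_2).$$

Every new path from an entry node to an exit node corresponds to a pair of grid paths, so its gain is at most (5). Conversely, every entry-exit pair connected in the block falls under (A), (B) or one of their images. There the value (5) is attained; in (B), choose $c$ on an optimal path from $a_2$ to $b_2$. The replacement thus preserves longest paths.

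The new arcs are not listed explicitly. We group them into *fans*, according to the position of the token that does not move and to the place of the arc in (A) or (B), including the interval. A fan joins a set $A\subseteq\partial^-R$ to all nodes reachable from it in a set $B\subseteq\partial^+R$, where $R$ is a subgrid formed by consecutive layers. Its *size* is $|A|+|B|$.

Construction (A) has $O(b)$ fans of size $O(b)$. In (B), each of the $O(b)$ boundary nodes lies in $O(\log b)$ intervals, and each time it is paired with $b$ nodes $c$. The new nodes and the fans therefore have total size $O(b^2\log b)$.

Every distance needed has one end on the outer face of $\Gamma_1$, of $\Gamma_2$, or of the subgrid on one side of the middle layer of an interval. These grids have total size $O(b^2\log b)$. After $O(b^2\log^2b)$ preprocessing, Klein's structure returns each such distance in $O(\log b)$ time.

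*Processing a fan.* Order $A$ and $B$ by increasing value of column minus layer. The nodes of $B$ reachable from a given $a\in A$ form an interval. Suppose that $a<a'$ both reach $c<c'$ in $B$. A path from $a$ to $c'$ meets every path from $a'$ to $c$, by planarity. Exchanging their final parts gives

$$\delta(a,c)+\delta(a',c')\ge\delta(a,c')+\delta(a',c).$$

Hence any two functions of the form $c\mapsto\text{constant}+\delta(a,c)$ have a monotone difference on their common domain.

The upper envelope of such functions can be maintained by the standard device known as a Li Chao tree. Each node of a balanced binary tree on $B$ stores at most one function. To insert a function, split its domain into $O(\log b)$ tree nodes. At each of them, compare it with the stored function at the midpoint and keep the larger. The other function can be larger on at most one half, which a comparison at the endpoints identifies, and it is passed to that child. An insertion takes $O(\log^2b)$ evaluations. The maximum at a given $c$ is found with $O(\log b)$ evaluations along the path from the root to $c$.

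*The whole computation.* The quantity $x-y+x'-y'$ increases strictly along original arcs and does not decrease along new arcs. Sort all nodes of the modified network by this quantity, breaking ties by position in the sequences (A) and (B). This is a topological order.

We compute longest-path labels from the source in this order. A node obtains its label from its original incoming arcs and from queries to the fans that enter it. If the label is finite, the node then inserts the function "label plus distance" into each fan that leaves it.

A block of side $b$ costs $O(b^2\log b)\cdot O(\log^3b)$ time. Summing over the $O(k_t^2/b^2)$ such blocks and the $O(\log k_t)$ values of $b$ gives $O(k_t^2\log^5k_t)$ for train $t$. The modified network has $O(\sigma\log^2\sigma)$ nodes and $O(\sigma\log\sigma)$ original arcs. Including the sorting, the total time is $O(\sigma\log^5\sigma)$.

Finally, the tokens move monotonically, so an optimal path visits each block at most once. We recover its two grid paths in each visited block in $O(b^2)$ time. We then record $f$, $g$ and the owner between consecutive values of $Y$, and test (a) and (b) for each run. $\square$
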